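# A Short Proof of Convergence for the Kiefer–Wolfowitz Algorithm with Randomized Differences

Claude

*Autonomous unpublished manuscript*

***Abstract*—A short, self-contained proof is given of the theorem of Chen, Duncan, and Pasik-Duncan that characterizes the observation noise for which a truncated Kiefer–Wolfowitz algorithm with one-sided or two-sided randomized differences converges. Their conditions on the objective function, the gains, and the distribution of the perturbations are retained, but no independence between the noise and the perturbations is needed. After a change of variables, a single one-step relation gives both boundedness and convergence. Sufficiency of the noise condition is proved in all cases. Necessity is proved whenever the reset point differs from the maximizer. If these points coincide, necessity as originally stated is shown to be false, and it is proved for paths with finitely many truncations.**

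***Index Terms*—Kiefer–Wolfowitz algorithm, randomized differences, randomly varying truncations, simultaneous perturbation stochastic approximation.**

## I. Introduction

The Kiefer–Wolfowitz (KW) algorithm [8] searches for the maximizer $x^0$ of a function $L:\mathbb R^\ell\to\mathbb R$ when only noisy values of $L$ are available. It imitates the Robbins–Monro (RM) algorithm for the gradient $f=\nabla L$, with finite differences in place of derivatives. Symmetric differences along the coordinate axes cost $2\ell$ observations per step. A difference along a random direction, as in Koronacki [9] and Spall [12], costs two.

Chen, Duncan, and Pasik-Duncan [3] combined randomized differences with the randomly varying truncations of Chen and Zhu [4], so that the estimates need not be assumed bounded. Their main result [3, Theorem 1] states that the algorithm converges almost surely if and only if the scaled observation noise is the sum of a term whose weighted series converges and a term that tends to zero. Their proof of sufficiency has three parts.

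- P1) The difference of $L$ is expanded one coordinate at a time, and a martingale convergence theorem is applied to localized versions of the resulting terms.
- P2) The accumulated increments are bounded on time windows that start along a convergent subsequence.
- P3) A general theorem on truncated RM algorithms is quoted. It supplies boundedness and convergence, and it has a substantial proof of its own (see [2]).

Other analyses of truncated RM algorithms are given in [1], [5], [7], and [11]. The closest to the present one is the short proof of Lelong [11], in which the tail of a localized noise series is added to the estimate. It requires $(x-x^0)^Tf(x)<0$ for $x\ne x^0$, which the conditions of [3] do not imply. The results in [1] and [7] allow a general Lyapunov function with compact level sets. In [1], [7], and [11], boundedness and convergence are proved by separate estimates, and an application to randomized differences would still need a step such as P1).

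In this paper P1)–P3) are replaced by one change of variables. It produces real numbers $v_k$ such that

$$v_k\to L(\bar x),\qquad \frac{v_{k+1}-v_k}{a_k}\to\|f(\bar x)\|^2$$

along every subsequence on which the estimates converge to a point $\bar x$, where $a_k$ is the step size. An elementary consequence of these limits gives boundedness when it is applied at the reset point, and convergence when it is applied at $x^0$. No time windows, localized martingales, or general stochastic approximation theorems occur. Probability is used once, to sum a series of bounded independent matrices that involves neither the estimates nor the noise.

Several ingredients come from earlier work. Arguing along convergent subsequences is the method of [2] and [3]. The shift by the tail of the noise series is taken from [11], and a second, state-dependent shift is an instance of the perturbed state method described in [10]. Confining the estimates to a level set is a standard Lyapunov argument (e.g., [1]). Random directions were treated pathwise, without truncations, by Wang and Chong [13]. The splitting used for necessity is, as in [3], due to Wang, Chong, and Kulkarni [14]. The contribution here is the way these devices are combined in Lemmas 1 and 2.

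One correction to the statement in [3] is unavoidable. The reset point is allowed there to equal $x^0$, and Section III shows that the "only if" assertion is then false. Theorem 1 below contains all the rest of [3, Theorem 1] and gives a valid equivalence in the exceptional case as well.

## II. The Algorithm and its Convergence

Let $\mathbb N=\{0,1,\dots\}$. The perturbations $(\Delta_k^i,\ 1\le i\le\ell,\ k\in\mathbb N)$ are independent random variables with a common distribution, and for some constants $a$ and $b$

$$|\Delta_k^i|<a,\qquad |1/\Delta_k^i|<b,\qquad E(1/\Delta_k^i)=0. \tag{1}$$

Write $\Delta_k=[\Delta_k^1,\dots,\Delta_k^\ell]^T$ and $g_k=[1/\Delta_k^1,\dots,1/\Delta_k^\ell]^T$.

The two algorithms are treated together by setting $\theta=0$ for one-sided differences and $\theta=1$ for two-sided differences. The observations at step $k$ are

$$y_{k+1}^+=L(x_k+c_k\Delta_k)+\xi_{k+1}^+,\qquad y_{k+1}^-=L(x_k-\theta c_k\Delta_k)+\xi_{k+1}^-$$

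where $\xi_{k+1}^\pm$ are arbitrary real random variables. Put

$$\xi_{k+1}=\xi_{k+1}^+-\xi_{k+1}^-,\qquad h_k=(1+\theta)c_k,\qquad y_{k+1}=\frac{(y_{k+1}^+-y_{k+1}^-)g_k}{h_k}. \tag{2}$$

Fix a reset point $x^*\in\mathbb R^\ell$ and bounds $0<M_0<M_1<\cdots$ with $M_n\to\infty$. Starting from any $x_0$ and from $\sigma_0=0$, the algorithm is

$$(x_{k+1},\sigma_{k+1})=\begin{cases}(x_k+a_ky_{k+1},\ \sigma_k)&\text{if }\|x_k+a_ky_{k+1}\|\le M_{\sigma_k}\\ (x^*,\ \sigma_k+1)&\text{otherwise.}\end{cases} \tag{3}$$

In the second case $k$ is called a *truncation time*. The hypotheses are those of [3].

- H1) The gradient $f=\nabla L$ is locally Lipschitz, and its only zero is the maximizer $x^0$ of $L$. For some $\rho>\|x^*\|$,
$$m:=\max_{\|x\|=\rho}L(x)<L(x^*).$$
- H2) The numbers $a_k$ and $c_k$ are positive and tend to zero, $\sum_k a_k=\infty$, and $\sum_k a_k^p<\infty$ for some $p\in(1,2]$.

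*Remark 1:* Let $B=\{x:\|x\|\le\rho\}$. A point of $B$ at which $L>m$ is interior to $B$. In particular, every maximizer of $L$ over $B$ is interior and hence is a zero of $f$. Thus $x^0$ is the only maximizer of $L$ over $B$, and $L(x^0)>m$.

*Theorem 1:* Assume H1) and H2), and let $(x_k)$ be given by (3) with the perturbations described above. Outside a null set that depends only on $(a_k)$ and $(\Delta_k)$, the following two properties of a sample path are equivalent.

1) The number of truncations is finite and
$$\lim_{k\to\infty}x_k=x^0. \tag{4}$$

2) For each $j\in\{1,\dots,\ell\}$ there is a decomposition $\xi_{k+1}=e_{k+1}^j+\nu_{k+1}^j$, $k\in\mathbb N$, such that
$$\sum_{k=0}^\infty\frac{a_ke_{k+1}^j}{c_k\Delta_k^j}\ \text{ converges},\qquad \lim_{k\to\infty}\frac{\nu_{k+1}^j}{c_k\Delta_k^j}=0. \tag{5}$$

The terms in 2) can be chosen to be random variables that do not depend on $j$. If $x^*\ne x^0$, then (4) alone implies 1). In particular, if 2) holds a.s., then $x_k\to x^0$ a.s., and the converse holds when $x^*\ne x^0$.

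The proof uses two lemmas, for which some notation is introduced first. By the mean value theorem on the segment joining the two observation points,

$$L(x_k+c_k\Delta_k)-L(x_k-\theta c_k\Delta_k)=h_k\Delta_k^Tf(\tilde x_k) \tag{6}$$

where $\|\tilde x_k-x_k\|\le c_k\|\Delta_k\|\to0$. With $D_k=g_k\Delta_k^T-I$, this gives

$$y_{k+1}=(I+D_k)f(\tilde x_k)+\frac{\xi_{k+1}g_k}{h_k}. \tag{7}$$

The matrices $D_k$ are independent. Their diagonal entries vanish, and their off-diagonal entries $\Delta_k^j/\Delta_k^i$ are bounded by $ab$ and have mean $E(\Delta_k^j)E(1/\Delta_k^i)=0$. Since H2) implies $\sum_k a_k^2<\infty$, the Khinchin–Kolmogorov theorem (see the Appendix), applied to each entry, shows that

$$\Omega_0=\Big\{\sum_k a_kD_k\text{ converges}\Big\}$$

has probability one. The rest of the argument is deterministic.

For the two lemmas, assume H1) and H2) and fix a path in $\Omega_0$ with property 2). In vector form, this property says that

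$$\frac{\xi_{k+1}g_k}{h_k}=\alpha_k+\beta_k,\qquad \sum_k a_k\alpha_k\text{ converges},\qquad\beta_k\to0. \tag{8}$$

The tails $t_k=\sum_{i\ge k}a_i\alpha_i$ and $S_k=\sum_{i\ge k}a_iD_i$ therefore exist and tend to zero. The change of variables is

$$u_k=x_k+t_k,\qquad z_k=u_k+S_kf(u_k),\qquad v_k=L(z_k). \tag{9}$$

The first shift will cancel $\alpha_k$, and the second will cancel $D_k$.

*Lemma 1:* Suppose that $x_k\to\bar x$ along an infinite set $K\subset\mathbb N$. Then $K$ contains only finitely many truncation times, and along $K$

$$x_{k+1}\to\bar x,\qquad v_k\to L(\bar x),\qquad\frac{v_{k+1}-v_k}{a_k}\to\|f(\bar x)\|^2. \tag{10}$$

*Proof:* All limits are taken along $K$. By (9), $u_k\to\bar x$, $z_k\to\bar x$, and $v_k\to L(\bar x)$. Since $(D_k)$ is bounded, (7) and (8) give

$$y_{k+1}=(I+D_k)f(\bar x)+\alpha_k+o(1).$$

As $a_k\to0$ and $a_k\alpha_k\to0$, it follows that $x_k+a_ky_{k+1}\to\bar x$. At the $n$th truncation time the norm of this vector exceeds $M_{n-1}$, and $M_n\to\infty$, so only finitely many truncation times lie in $K$. Hence $x_{k+1}\to\bar x$, and for large $k\in K$

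$$u_{k+1}-u_k=a_k(y_{k+1}-\alpha_k)=a_k(I+D_k)f(\bar x)+o(a_k).$$

This increment is $O(a_k)$ and $f$ is Lipschitz near $\bar x$, so $f(u_{k+1})-f(u_k)=O(a_k)$. Since $S_{k+1}=S_k-a_kD_k\to0$,

$$\begin{aligned}z_{k+1}-z_k&=(u_{k+1}-u_k)-a_kD_kf(u_k)+S_{k+1}\big(f(u_{k+1})-f(u_k)\big)\\&=a_kf(\bar x)+o(a_k).\end{aligned}$$

The mean value theorem now yields

$$v_{k+1}-v_k=(f(\bar x)+o(1))^T(z_{k+1}-z_k)=a_k\|f(\bar x)\|^2+o(a_k).\qquad\square$$

*Lemma 2:* Suppose that $(x_k)$ has a cluster point $w\in B$ with $L(w)>m$. Then $x_k\in B$ for all large $k$, and $L\ge L(w)$ at every cluster point of $(x_k)$.

*Proof:* Fix $\lambda$ with $m<\lambda<L(w)$ and let

$$G=\{k:\ x_k\in B,\ v_k\ge\lambda\}.$$

Since $w$ is interior to $B$, (10) shows that $G$ is infinite.

Suppose that the complement of $G$ is also infinite. Then infinitely many $k$ satisfy $k\in G$ and $k+1\notin G$. Choose an infinite set $K$ of such indices along which $x_k$ converges to some $\bar x\in B$. By (10), $L(\bar x)\ge\lambda>m$, so $\bar x$ is interior to $B$ and $x_{k+1}\in B$ for large $k\in K$. For these $k$ it must be that

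$$v_{k+1}<\lambda\le v_k.$$

By (10), this forces both $f(\bar x)=0$ and $L(\bar x)=\lambda$. Thus $L(x^0)=\lambda<L(w)$, which contradicts Remark 1.

Therefore $G$ contains all large $k$. By (10), $L\ge\lambda$ at every cluster point, and it remains to let $\lambda\uparrow L(w)$. $\square$

Theorem 1 can now be verified for each path in $\Omega_0$.

*Proof—Sufficiency:* Assume 2). If there are finitely many truncations, then $(x_k)$ is bounded by (3). Otherwise $x^*$ is a cluster point, and $(x_k)$ is bounded by Lemma 2 with $w=x^*$. So $(x_k)$ is bounded in either case. The number of truncations is then finite, because an infinite set of truncation times would have an infinite subset along which $x_k$ converges, contrary to Lemma 1.

By (9), $(v_k)$ is bounded as well. Since $\sum_k a_k=\infty$,

$$\liminf_{k\to\infty}\frac{v_{k+1}-v_k}{a_k}\le0.$$

Choose a subsequence that realizes this lower limit and along which $x_k$ converges. By (10) its limit is a zero of $f$, so $x^0$ is a cluster point. By Lemma 2 with $w=x^0$, every cluster point maximizes $L$ over $B$, and so equals $x^0$ by Remark 1. This proves 1).

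*Necessity:* Assume 1). For every $j$ take the random variables

$$e_{k+1}^j=y_{k+1}^+-y_{k+1}^-,\qquad \nu_{k+1}^j=\xi_{k+1}-e_{k+1}^j.$$

After the last truncation, (2) and (3) give

$$\frac{a_ke_{k+1}^j}{c_k\Delta_k^j}=(1+\theta)(x_{k+1}^j-x_k^j)$$

where $x_k^j$ is the $j$th component of $x_k$. The series in (5) thus telescopes, and it converges by (4). By (1) and (6),

$$\frac{\nu_{k+1}^j}{c_k\Delta_k^j}=-(1+\theta)\frac{\Delta_k^Tf(\tilde x_k)}{\Delta_k^j}\to0$$

because $f(\tilde x_k)\to f(x^0)=0$. This proves 2).

Finally, if (4) holds and $x^*\ne x^0$, then $x_{k+1}=x^*$ for only finitely many $k$. The number of truncations is therefore finite, and 1) holds. $\square$

*Remark 2:* In [3], $\Delta_k$ is also assumed to be independent of the past observation noise. That assumption has not been used here, because $\Omega_0$ does not involve the estimates or the noise.

## III. An Example

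The following example shows that (4) need not imply 2) when $x^*=x^0$. Let $\ell=1$, $L(x)=-x^2$, and $x_0=x^*=x^0=0$. Let $\Delta_k=\pm1$ with equal probabilities, and take

$$a_k=c_k=\frac1{k+1},\qquad M_k=k+1,\qquad \xi_{k+1}^+=2k+4,\qquad\xi_{k+1}^-=0.$$

Then H1) holds with $\rho=1$ and H2) holds with $p=2$. The noise is deterministic, so the independence assumption of [3] holds too.

If $x_k=0$, then $|a_ky_{k+1}|$ equals $k+2$ for the two-sided algorithm and $2k+4-c_k^2$ for the one-sided algorithm. Both values exceed $M_k\ge M_{\sigma_k}$. By induction every step is a truncation and $x_k=x^0$ for all $k$, so (4) holds on every path.

However, (5) would imply $a_k\xi_{k+1}/(c_k\Delta_k)\to0$, whereas this quantity has absolute value $2k+4$. Hence 2) fails on every path, and the finiteness of the number of truncations cannot be omitted from 1).

## IV. Conclusion

The convergence theorem of [3] has been proved directly, with the correction that its necessity part requires when $x^*=x^0$. Two shifts of the estimate remove the observation noise and the error caused by the random direction. What remains is the one-step relation (10), from which boundedness and convergence follow by the same lemma. The argument treats one-sided and two-sided differences together and allows the noise to depend arbitrarily on the perturbations. The results of [3] on the rate of convergence and asymptotic normality have not been considered.

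## Appendix

Apart from elementary calculus, the proof uses only the following classical result [6, Sec. 2.5].

*Theorem (Khinchin–Kolmogorov):* If $(X_k,\ k\in\mathbb N)$ are independent real random variables with $EX_k=0$ and $\sum_k EX_k^2<\infty$, then $\sum_k X_k$ converges almost surely.
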